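# Restricted Boltzmann Machines Can Mix Slowly Below the Gaussian Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

If the units of a Restricted Boltzmann Machine (RBM) are replaced by Gaussians with the largest variance that a bit can have, alternating Gibbs sampling converges exactly when the weights have spectral norm below 4. We show that binary RBMs can fail earlier. Let $w_*=3.9206\ldots$ be the positive root of $w=4(1-e^{-w})$. For every $w>w_*$, a reflection matrix scaled to norm $w$, with suitable biases, gives exponentially slow mixing, and approximating the partition function at norm at most $w$ is NP-hard. The constant is exact in two senses. Below it, belief propagation has a unique fixed point on every RBM, and the sampler mixes in logarithmic time whenever the weights outside a bounded-degree forest are sufficiently diffuse. Both statements fail above it. For unrestricted weights, the mixing threshold lies between $3.37$ and $w_*$.

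## 1. Introduction

Sampling from a Markov Random Field is easy when its interactions are weak and can be intractable when they are strong. Coupling arguments usually measure strength by adding up absolute values of weights. When the weights have both signs, the spectral norm can be far smaller than such sums. For Gaussian fields the spectrum decides convergence, and it is tempting to expect bounded variables to behave at least as well as Gaussian ones. In this paper we refute that expectation and locate the point where it breaks down.

### 1.1. Restricted Boltzmann Machines

An RBM with weights $W\in\mathbb R^{n\times m}$ and biases $a,b$ is the distribution
$$\pi(v,h)\propto\exp(a^Tv+b^Th+v^TWh),\qquad v\in\{0,1\}^n,\ h\in\{0,1\}^m.$$
One step of the *alternating Gibbs sampler* redraws $h$ given $v$ and then $v$ given $h$.

Tosh (2016) proved logarithmic mixing when $\|W\|_1\|W^T\|_1<4$, a condition that forces the spectral norm $\|W\|_2$ below 2. For Gaussian units he gave a condition on the Frobenius norm, and there his contractive coupling works equally well with the spectral norm. If the units have conditional variance $1/4$, each half-step multiplies the difference of two coupled chains by $W/4$ or $W^T/4$. The Gaussian threshold is therefore $\|W\|_2=4$.

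Three facts suggest that the binary result should also extend to $\|W\|_2<4$.

- In this range both conditional means are Euclidean contractions, because the sigmoid is $1/4$-Lipschitz.
- The extension holds for nonnegative weights, by the spectral form of Dobrushin's condition (Hayes, 2006).
- For weights of either sign, polynomial mixing holds up to $4-O(\max_{ij}|W_{ij}|)$, as a consequence of Guo et al. (2026).

Nevertheless, the extension is false. The counterexample is the Householder reflection
$$W=w\Big(I-\frac2n\mathbf 1\mathbf 1^T\Big),\qquad w_*<w<4. \tag{1}$$

### 1.2. High-level Overview

In Section 3 we prove a sharp inequality for two spins. It implies that belief propagation has a unique fixed point on every RBM with $\|W\|_2<w_*$.

In Section 4 we prove logarithmic mixing for $\|W\|_2\le w<w_*$, provided that the weights outside some bounded-degree forest have small Euclidean norm at every node.

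In Section 5 we show that, with suitable biases, (1) gives exponentially slow mixing. It also gives multiple fixed points. Since (1) belongs to the class of Section 4 for large $n$, neither positive result extends past $w_*$.

In Section 6 we prove NP-hardness above $w_*$ and describe the gap that remains for unrestricted weights.

### 1.3. Related Work

Kwon et al. (2024) found the mixing transition of RBMs with constant weights and zero biases. Feng et al. (2026) proved polylogarithmic mixing when the biases are nonnegative and every nonzero weight exceeds a positive constant.

An RBM is an Ising model with a zero-diagonal interaction matrix $A$ of norm $\|W\|_2/4$. Eldan et al. (2022) proved rapid mixing when the spectrum of $A$ has width below 1, which here means $\|W\|_2<2$. The bound of Anari et al. (2024) reaches about $2.36$. The strongest criterion we know is $\lambda_{\max}(\tanh A)<1$, with $\tanh$ applied entrywise (Guo et al., 2026). Our example shows that the $\tanh$ cannot be removed, even for bipartite models with a two-sided bound on the spectrum.

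Galanis et al. (2024) proved NP-hardness for spectral width above 1. Their instances contain supercritical ferromagnets and have $\|A\|_2>1$. Ours can have $\|A\|_2<0.9802$. We know of no earlier slow mixing or hardness result with $\|A\|_2$ bounded below 1.

The standard uniqueness conditions for belief propagation use absolute values of the weights (Mooij & Kappen, 2007). The Hessian that we bound was studied by Welling and Teh (2003) and Watanabe and Fukumizu (2009).

Section 4 borrows three tools: stochastic localization (Chen & Eldan, 2022), the shifting technique of Baker (1994), and the pairwise expansion of a squared generator, recently applied to spin glasses by Wang (2026) and Boban et al. (2026). The three-state model in Section 5 is the mean-field Blume–Capel model, whose first-order transitions in a field are classical (Blume et al., 1971).

## 2. Preliminaries and Notation

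Let $N=n+m$ and $\beta_*=w_*/4<1$. We write $\tau(\epsilon)$ for the number of steps needed to come within total variation distance $\epsilon$ of $\pi$ from the worst initial state, and $\tau_{mix}=\tau(1/4)$.

### 2.1. Ising Models

For a symmetric matrix $A$ with zero diagonal and a field $g\in\mathbb R^N$, let
$$\mu_{A,g}(x)\propto\exp\big(\tfrac12x^TAx+g^Tx\big),\qquad x\in\{-1,1\}^N.$$
The substitution $x=(2v-\mathbf 1,2h-\mathbf 1)$ turns an RBM into such a model, with
$$A=\frac14\begin{pmatrix}0&W\\W^T&0\end{pmatrix}.$$
Biases and fields correspond bijectively, and the partition functions differ by an explicit factor.

### 2.2. Localization

Write $\mathrm{Ent}f=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$. The next lemma is the entropy conservation bound of Chen and Eldan (2022), for stochastic localization driven by $(I+A)^{1/2}$ for unit time.

**Lemma 1** (Chen and Eldan). *Suppose that $\|A\|_2\le1$ and $\mathrm{Cov}(\mu_{sA,g})\preceq KI$ for all $s\in[0,1]$ and all $g$. Then each $\mu=\mu_{A,g}$ is the mean of a random product measure $\omega$ such that $\mathrm{Ent}_\mu f\le e^{2K}\,\mathbb E\,\mathrm{Ent}_\omega f$ for all $f\ge0$.*

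Entropy tensorizes under $\omega$, and expected conditional entropy is concave in the underlying measure. So for every partition $V_1,\dots,V_r$ of the nodes,
$$\mathrm{Ent}_\mu f\le e^{2K}\sum_{i=1}^r\mathbb E_\mu\mathrm{Ent}(f\mid x_{V_i^c}). \tag{2}$$
Expanding around $f=1$ gives the same inequality for variances.

## 3. The Bethe Approximation

Let $F(u)$ be the Legendre transform of $\log(2\cosh g)$. Let $F_J(u_1,u_2)$ be the Legendre transform, in the two fields, of the log partition function of two spins with coupling $J$. The *Bethe free energy* of a vector of means $u\in(-1,1)^N$ is
$$\mathcal B(u)=\sum_iF(u_i)+\sum_{i<j}\big[F_{A_{ij}}(u_i,u_j)-F(u_i)-F(u_j)\big].$$

We use two standard facts (Yedidia et al., 2005; Welling & Teh, 2003). First, fixed points of belief propagation correspond bijectively to solutions of $\nabla\mathcal B(u)=g$. Second, if $A$ is supported on a forest, then $\mathcal B$ is the Legendre transform of the true log partition function, so its Hessian is the inverse covariance matrix. In particular, $F''(u_i)=1/s_i$ with $s_i=1-u_i^2$, and $\nabla^2F_J$ is the inverse covariance matrix of the pair.

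The following lemma, proven in the appendix, is where $w_*$ enters.

**Lemma 2.** *Let $|J|\le\beta_*$ and $\theta=J^2/\beta_*^2$. Let $C$ be the covariance matrix of two spins with coupling $J$ and arbitrary fields, and let $D$ be its diagonal part. Then*
$$C^{-1}-D^{-1}+\begin{pmatrix}0&J\\J&0\end{pmatrix}+\theta\,(D^{-1}-\beta_*I)\succeq0.$$

Each node has a surplus $1/s_i-\beta_*>0$, and the lemma lets an edge spend a fraction $\theta$ of the surplus at each endpoint. A spectral bound ensures that these fractions sum to at most one.

**Theorem 3.** *If every row of $A$ has Euclidean norm at most $\beta_*$, then $\nabla^2\mathcal B(u)\succeq\beta_*I-A$ for all $u$.*

*Proof.* Summing Lemma 2 over all pairs gives
$$\nabla^2\mathcal B(u)+A-\beta_*I\succeq\mathrm{diag}\Big[\Big(1-\sum_j\frac{A_{ij}^2}{\beta_*^2}\Big)\Big(\frac1{s_i}-\beta_*\Big)\Big]\succeq0.\qquad\square$$

Row norms are at most $\|A\|_2$, and belief propagation always has a fixed point, so we obtain the following.

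**Corollary 4.** *For every RBM with $\|W\|_2<w_*$ and arbitrary biases, $\mathcal B$ is strongly convex and belief propagation has exactly one fixed point.*

## 4. Rapid Mixing

On forests, Theorem 3 bounds the true covariance. We now show that the bound survives the addition of a diffuse matrix, even one whose spectral norm is as large as that of the forest.

**Definition 5.** *An RBM is $(d,\delta)$-forested if its graph contains a forest of maximum degree at most $d$ such that, at every node, the weights of the edges outside the forest have Euclidean norm at most $\delta$.*

We first treat weakly coupled blocks. For sets of nodes $B,B'$, let $A_B$ be the principal submatrix on $B$, and put $\varepsilon_{BB'}=\sum_{i\in B,j\in B'}|A_{ij}|$.

**Lemma 6.** *There is a universal $c_0>0$ with the following property. Let $\|A\|_2\le\beta<\lambda\le1$. Suppose that the nodes are partitioned into blocks, and that each block $B$ satisfies*

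*(i) $\mathrm{Cov}(\mu_{A_B,g})^{-1}\succeq\lambda I-A_B$ for all $g$;*

*(ii) $\sum_{B'\ne B}\varepsilon_{BB'}^2\le c_0(\lambda-\beta)$.*

*Then $\mathrm{Cov}(\mu_{A,g})\preceq4(\lambda-\beta)^{-2}I$ for all $g$.*

The proof is in the appendix. To handle large trees, we cut them into blocks by conditioning on every $r$-th level.

**Theorem 7.** *For every $w<w_*$ and every $d$ there is a $\delta>0$ such that each $(d,\delta)$-forested RBM with $\|W\|_2\le w$ and arbitrary biases satisfies*
$$\tau(\epsilon)\le C_w\log(N/\epsilon),$$
*where $C_w$ depends only on $w$.*

*Proof.* Set
$$\beta=\frac w4,\quad\lambda=\frac{\beta+\beta_*}2,\quad K=\frac4{(\lambda-\beta)^2},\quad r=\lceil3e^{4K}\rceil,\quad k=(d+1)^r.$$
Root each tree of the forest, counting isolated nodes as trees. Let $V_i$ be the set of nodes whose depth is $i$ modulo $r$. Deleting $V_i$ leaves trees with at most $k$ nodes, which we take as blocks.

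*Conditional covariances.* Let $T_B$ be the forest part of $A_B$. Then $\|A_B-T_B\|_2\le k\delta$, and the density of $\mu_{A_B,g}$ with respect to $\mu_{T_B,g}$ is at most $e^{k^2\delta}$. For small $\delta$, Theorem 3 gives
$$\mathrm{Cov}(\mu_{A_B,g})^{-1}\succeq e^{-k^2\delta}(\beta_*I-T_B)\succeq\lambda I-A_B.$$
By Cauchy–Schwarz, $\sum_{B'\neq B}\varepsilon_{BB'}^2\le k^3\delta^2$. So for small $\delta$, Lemma 6 bounds the covariance conditioned on $x_{V_i}$ by $KI$. The same holds with $sA$ in place of $A$, for every $s\in[0,1]$.

*Removing the conditioning.* Let $\mathcal K(s)$ be the supremum of $\|\mathrm{Cov}(\mu_{s'A,g})\|_2$ over $s'\in[0,s]$ and all $g$. Then $\mathcal K(0)=1$. Also $\mathcal K$ is continuous, because $\mu_{s'A,g}/\mu_{sA,g}\le e^{N|s-s'|}$ for every $g$.

Suppose that $\mathcal K(s)\le2K$, and work under any $\mu_{s'A,g}$ with $s'\le s$. Let $f=\xi^Tx$ for a unit vector $\xi$. Put $f_i=\mathbb E[f\mid x_{V_i}]$ and $\Sigma=\sum_i\mathrm{Var}f_i$. The variance form of (2) gives $\mathrm{Var}(\sum_if_i)\le e^{4K}\Sigma$. Hence
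$$\Sigma=\mathrm{Cov}\Big(f,\sum_if_i\Big)\le\sqrt{e^{4K}\,\Sigma\,\mathrm{Var}f}.$$
Thus $\Sigma\le e^{4K}\mathrm{Var}f$, and some $i$ has $\mathrm{Var}f_i\le\frac13\mathrm{Var}f$. The law of total variance gives $\mathrm{Var}f\le K+\frac13\mathrm{Var}f$. So $\mathcal K(s)\le2K$ implies $\mathcal K(s)\le\frac32K$, and continuity yields $\mathcal K(1)\le\frac32K$.

*Mixing.* Apply (2) to the partition into layers. If $f$ is a probability density depending only on $v$, we get
$$\mathrm{Ent}\,\mathbb E[f\mid h]\le(1-e^{-3K})\,\mathrm{Ent}f,$$
and symmetrically for $h$. So each half-step contracts relative entropy by this factor. Since $|x^TAx|\le N$, the law of a freshly drawn layer has density at most $e^{2N}$ with respect to its stationary marginal. Its relative entropy is at most $2N$, and Pinsker's inequality finishes the proof. $\square$

## 5. Lower Bounds

Fix $w>w_*$, so that $4(1-e^{-w})<w$. In this section $x$ and $y$ denote the visible and hidden spins.

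The diagonal of (1) binds $x_i$ to $y_i$. The rank-one term rewards the differences $z_i=(x_i-y_i)/2$ for having a common sign. For Gaussian units, the first effect lowers the variance of $z_i$ enough to offset the second throughout $w<4$. For bits, a field can balance $z_i$ between the values 0 and 1, and the rare value $-1$ then pushes its variance above $1/4$.

Let $p$ be the law on $\{-1,0,1\}$ proportional to $(1,\,2e^{w/2},\,1)$. This is the law of $z_i$ for an isolated pair in zero field. Let $\mathcal I$ be its Cramér rate function, which is continuous on $[-1,1]$.

**Lemma 8.** *Some exponential tilt of $p$ has variance $1/(4(1-e^{-w}))$. For each $k>4(1-e^{-w})$ there is a $g\in\mathbb R$ such that*
$$G(\zeta)=\tfrac k2\zeta^2+g\zeta-\mathcal I(\zeta)$$
*has two global maximizers with a non-maximizer $\zeta_0$ between them.*

*Proof.* Put $L=2e^{w/2}\ge4$ and $Y=2\cosh t$. The tilt of $p$ by $e^{tz}$ has variance $(LY+4)/(L+Y)^2$. At $Y=L-8/L\ge2$ this equals $L^2/(4(L^2-4))$, which is the stated value.

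At the mean of that tilt, $\mathcal I''=4(1-e^{-w})<k$. Hence $k\zeta^2/2-\mathcal I(\zeta)$ lies strictly below its concave envelope at some interior point $\zeta_0$. Take $-g$ to be the slope of the envelope at $\zeta_0$. $\square$

We analyze a slightly more general matrix, which Section 6 will reuse. Let $n\ge2$, and let $M$ be a symmetric $r\times r$ matrix with $0\preceq M\preceq wI$. Take $r$ groups of $n$ pairs, with weights
$$W=wI_{rn}-\frac2n\,M\otimes\mathbf 1\mathbf 1^T \tag{3}$$
and with fields $g/2$ on visible spins and $-g/2$ on hidden spins. The eigenvalues of $W$ are $w$ and the numbers $w-2\lambda_i(M)$, so $\|W\|_2=w$. The RBM is $(1,2w/\sqrt n)$-forested. Let $\bar z\in[-1,1]^r$ list the group averages of the $z_i$.

**Lemma 9.** *For each possible value $\zeta$ of $\bar z$, the total Ising weight of $\{\bar z=\zeta\}$ is*
$$(4\cosh(w/4))^{rn}\exp\big(n\Phi(\zeta)+O(r\log n)\big),\qquad\Phi(\zeta)=\tfrac12\zeta^TM\zeta+\sum_{l=1}^r\big(g\zeta_l-\mathcal I(\zeta_l)\big).$$
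*The implied constant depends only on $w$.*

*Proof.* Let $\bar z'$ list the group averages of $z_i'=(x_i+y_i)/2$. The exponent of a configuration is
$$\frac w4\sum_ix_iy_i+\frac n2\bar z^TM\bar z+ng\mathbf 1^T\bar z-\frac n2\bar z'^TM\bar z'.$$
The first term alone defines independent pairs, with partition function $(4\cosh(w/4))^{rn}$, under which the $z_i$ have law $p$. Under that measure and given $z$, the variable $z_i'$ is an independent uniform sign if $z_i=0$ and is zero otherwise. So the last term, which is nonpositive, has conditional mean at least $-rw/2$. By Jensen's inequality it contributes a factor in $[e^{-rw/2},1]$. Finally, the method of types gives $\Pr(\bar z_l=\zeta_l)=\exp(-n\mathcal I(\zeta_l)+O(\log n))$, uniformly in $\zeta_l$. $\square$

**Theorem 10.** *For every $w>w_*$ there are $g\in\mathbb R$ and $c>0$ such that the RBM with*
$$W=w\Big(I-\frac2n\mathbf 1\mathbf 1^T\Big),\qquad a=\Big(\frac w2+g\Big)\mathbf 1,\qquad b=\Big(\frac w2-g\Big)\mathbf 1$$
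*has $\|W\|_2=w$ and $\tau_{mix}\ge e^{cn}$ for all large $n$.*

*Proof.* Take $g$ and $\zeta_0$ from Lemma 8 with $k=w$. The RBM is then (3) with $r=1$, $M=w$ and $\Phi=G$. By Lemma 9, the events $\{\bar z<\zeta_0\}$ and $\{\bar z\ge\zeta_0\}$ both have probability $e^{-o(n)}$. Let $E$ be the less likely one. For a small constant $\eta>0$, the same lemma gives $\pi(|\bar z-\zeta_0|\le\eta)=e^{-\Omega(n)}$.

The sampler updates whole layers, so we must check that it rarely jumps over this interval. In a stationary half-step, the old and new values of the updated layer are independent draws from one product measure, given the other layer. The change in $\bar z$ is therefore an average of $n$ conditionally independent centered variables in $[-1,1]$. By Hoeffding's inequality, a full step moves $\bar z$ by more than $\eta$ with probability at most $4e^{-n\eta^2/8}$.

Thus a stationary step $(X_0,X_1)$ satisfies $\Pr(X_0\in E,X_1\notin E)=e^{-\Omega(n)}$. The bottleneck bound
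$$\tau_{mix}\ge\frac{\pi(E)}{4\Pr(X_0\in E,\,X_1\notin E)},$$
which does not require reversibility (Levin et al., 2008, Chapter 7), completes the proof. $\square$

The same weights show that Corollary 4 is sharp. The proof is in the appendix.

**Theorem 11.** *For $w>w_*$ and all large $n$, there are biases for which the RBM with weights $w(I-\frac2n\mathbf 1\mathbf 1^T)$ has at least two belief propagation fixed points.*

## 6. Complexity of RBMs

The obstruction is not specific to Gibbs sampling. As in Galanis et al. (2024), we use a gadget with two phases to encode a cut.

**Theorem 12.** *For every $w>w_*$ and $\delta>0$ there is a $c>0$ such that it is NP-hard to approximate, within a factor $e^{cN}$, the partition function of $(1,\delta)$-forested RBMs with $\|W\|_2\le w$.*

*Proof.* Decreasing $w$, we may assume it is rational. Choose a rational $k$ with $4(1-e^{-w})<k<w$. Let $g$ and $G$ be as in Lemma 8, and let $\zeta_-<\zeta_+$ be the least and greatest maximizers of $G$.

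Given a cubic graph on $r$ vertices with Laplacian $\Delta$, use (3) with $M=kI+\eta\Delta$, where $0<\eta\le(w-k)/6$. Then $0\preceq M\preceq wI$, and
$$\Phi(\zeta)=\sum_lG(\zeta_l)+\frac\eta2\sum_{l\sim l'}(\zeta_l-\zeta_{l'})^2.$$
On $[\zeta_-,\zeta_+]^r$ the edge term is convex, so it is largest at a corner, and every corner maximizes the first sum. Projecting a coordinate onto $[\zeta_-,\zeta_+]$ changes the edge term by at most $6\eta$ times the distance moved. Hence
$$0\le\max\Phi-r\max G-\frac\eta2(\zeta_+-\zeta_-)^2\,\mathrm{MaxCut}\le r\,e(\eta),$$
where
$$e(\eta)=\max_{t\in[-1,1]}\big[G(t)-\max G+6\eta\,\mathrm{dist}(t,[\zeta_-,\zeta_+])\big].$$
As $\eta\to0$, the maximizers in this expression approach $[\zeta_-,\zeta_+]$, so $e(\eta)=o(\eta)$. By Lemma 9, the Ising partition function satisfies
$$\log Z=rn\log(4\cosh(w/4))+n\max\Phi+O(r\log n).$$

Fix $\xi>0$. Choose in turn a small rational $\eta$, a large $n\ge(2w/\delta)^2$, accurate rational approximations to $g$ and $\max G$, and a small $c$. None of these depends on the graph. Since $N=2rn$, an $e^{cN}$-approximation of $Z$ determines $\mathrm{MaxCut}$ to within $\xi r$. For small $\xi$ this is NP-hard on cubic graphs (Alimonti & Kann, 2000). $\square$

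Theorems 7, 10 and 12 place a sharp transition at $w_*$ for forested RBMs with small $\delta$. For unrestricted weights we do not prove a matching mixing bound, and we record what follows from earlier work.

Guo et al. (2026, Theorem 3) show that single-site Gibbs sampling has spectral gap at least $(1-\lambda_{\max}(\tanh A))/N$ whenever this quantity is positive. The function $(t-\tanh t)/t^2$ increases on $(0,1]$. So if $\|A\|_2\le\beta\le1$, the absolute row sums of $A-\tanh A$ are at most $\beta-\tanh\beta$, and
$$\lambda_{\max}(\tanh A)\le2\beta-\tanh\beta.$$
The right side is below 1 at $\beta=3.37/4$. The comparison of Guo et al. (2018), with the warm start from the proof of Theorem 7, then gives polynomial mixing of the alternating sampler whenever $\|W\|_2\le3.37$.

The threshold for unrestricted weights thus lies in $[3.37,\,w_*]$. In view of Theorem 3, we conjecture that it equals $w_*$.

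## Appendix: Proof Details

### Proofs from Section 3

*Proof of Lemma 2.* The case $J=0$ is trivial, and after flipping a spin we may assume $J>0$. Write $\beta=\beta_*$. Let $u_1,u_2$ be the means and $c>0$ the covariance, and put
$$S=\sqrt{s_1s_2},\quad\rho=\frac cS,\quad P=u_1u_2,\quad q=\mathbb E[x_1x_2]=P+c,$$
$$\kappa=\coth2J,\qquad\nu=1-e^{-4J}=\frac2{\kappa+1}.$$
The four probabilities are $p_{x_1x_2}=\frac14[(1+x_1u_1)(1+x_2u_2)+x_1x_2c]$. Therefore
$$16p_{++}p_{--}=S^2+c^2+2c(P+1),\qquad16p_{+-}p_{-+}=S^2+c^2+2c(P-1).$$
The ratio of these two products is $e^{4J}$, which gives
$$c=4\nu p_{++}p_{--},\qquad2\kappa=2P+S(\rho+1/\rho). \tag{4}$$
Set $\ell=S/\rho$ and $\gamma=2(\kappa-q)>0$. Then $S^2=c\ell$, and (4) gives $\ell=\gamma+c$. Since $\tanh J\le J<1$, we also have
$$2\kappa=\tanh J+\coth J\ge J+1/J. \tag{5}$$

Multiply the matrix in the lemma by $D^{1/2}$ on both sides. Its diagonal entries become $\frac{\rho^2}{1-\rho^2}+\theta(1-\beta s_i)>0$, and its off-diagonal entry becomes $JS-\frac\rho{1-\rho^2}$. Using $s_1+s_2=1+S^2-P^2$ and $J^2=\theta\beta^2$, its determinant times $1-\rho^2$ equals
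$$\theta\rho^2+\theta\big(\theta+(1-\theta)\rho^2\big)\big[\beta P^2+(1-\beta)(1-\beta S^2)\big]-(JS-\rho)^2.$$
After multiplying by $\ell/\theta$, it remains to prove
$$\Psi:=c+(\theta\gamma+c)\big[\beta P^2+(1-\beta)(1-\beta c\ell)\big]-\beta^2c\,(\ell-1/J)^2\ge0. \tag{6}$$

*Case 1: $\ell\le1/J+1$.* Put $t=1/J-\ell\ge-1$. The square bracket in (6) is nonnegative, so the claim is immediate for $t\le0$.

Suppose $t>0$. Cauchy–Schwarz gives $P\le1-S$, so (4) and (5) imply
$$S\,\frac{(1-\rho)^2}\rho\ge2\kappa-2\ge\frac{(1-J)^2}J.$$
Since $S\le1$, this gives $c\le\rho\le J$. Hence $t=1/J-2\kappa+2P+c\le2P$. The same display and Cauchy–Schwarz give
$$JS+J^2\ge\frac{\rho(1-J)^2}{(1-\rho)^2}+J^2\ge\frac1{(1-\rho)^2/\rho+1}\ge\rho,$$
which says that $t\le J/\rho$. Now $\theta\gamma+c\ge\theta\ell=\theta c/\rho^2$ and $\theta\beta\ge J^2$. Therefore
$$\frac\Psi c\ge1+\frac{J^2P^2}{\rho^2}-t^2\ge1-t^2(1-P^2)\ge1-4P^2(1-P^2)\ge0.$$

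*Case 2: $\ell>1/J$ and $u_1=-u_2$.* Here $s_1=s_2=S$, and the eigenvalues of the rescaled matrix are
$$\lambda_+=\theta(1-\beta S)+JS-\frac\rho{1+\rho},\qquad\lambda_-=\theta(1-\beta S)-JS+\frac\rho{1-\rho}.$$
We have $\lambda_+>0$ because $JS>\rho$.

Since $P=S-1$, equation (4) gives $\frac{1+\rho}{1-\rho}=(1-\nu S)^{-1/2}$. Put $j=J/\beta\in(0,1]$. Applying the tangent line bound $Y^{-1/2}\ge\frac32(1+j)-\frac12(1+j)^3Y$ at $Y=1-\nu S$ yields
$$4\lambda_-\ge j^2(1-j)+S\big[(1+j)^3\nu-w_*j(1+j)\big].$$
Let $\alpha=4-w_*=4e^{-w_*}<0.08$ and $R(j)=1-j+\alpha j(1+j)$. Using $S\le1$ and $\nu=1-e^{-w_*j}$, we obtain
$$4\lambda_-\ge S\big[R(j)-(1+j)^3e^{-w_*j}\big].$$
The function $\varphi(j)=\log R(j)-3\log(1+j)+w_*j$ vanishes at 0 and at 1, and
$$\varphi'(j)=\frac{j\,\big(2-4j+\alpha w_*(1+j)^2\big)}{(1+j)R(j)}.$$
The quadratic factor is positive at 0 and decreasing on $[0,1]$. So $\varphi$ first rises and then falls, and $\varphi\ge0$ on $[0,1]$. Hence $\lambda_-\ge0$, and (6) holds.

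*Case 3: $\ell>1/J+1$.* Since $c\le1$, we have $\gamma>1/J$. Hold $J$ and $q$ fixed, and regard (6) as a polynomial in $c$ through $P=q-c$ and $\ell=\gamma+c$. The cubic terms cancel. By (5), the coefficient of $c^2$ is
$$-\beta\Big[2\kappa+\beta(1-\theta)\gamma-\frac{2\beta}J\Big]\le-\beta(1-\beta)\Big(\frac1J-\frac J\beta\Big)\le0.$$
So $\Psi$ is concave in $c$. By (4) and $p_{++}+p_{--}=(1+q)/2$, the actual covariance lies in $[0,c_1]$, where $c_1=\nu(1+q)^2/4$. It suffices to check the two endpoints.

At $c=0$ we have $\Psi=\theta\gamma(\beta q^2+1-\beta)>0$.

For the other endpoint, note that $q<\kappa-\frac1{2J}\le\kappa-\frac1{\sinh2J}=\tanh J$. Thus $e^{-4J}(1+q)^2\le(1-q)^2$, and there are positive numbers $p_{+-},p_{-+}$ with sum $(1-q)/2$ and product $e^{-4J}(1+q)^2/16$. Together with $p_{++}=p_{--}=(1+q)/4$, they define a two-spin model with coupling $J$, the same $q$, covariance $c_1$, and $u_1=-u_2$. Cases 1 and 2 give $\Psi\ge0$ for this model. $\square$

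### Proofs from Section 4

*Proof of Lemma 6.* Norms and inner products of functions are taken in $L^2(\mu_{A,g})$. Define
$$D_Bf=f-\mathbb E[f\mid x_{B^c}],\qquad Y_B=\mathrm{Cov}(x_B,f\mid x_{B^c})\in\mathbb R^B.$$
We claim that for distinct blocks, with a universal constant $C$,
$$\langle D_Bf,D_{B'}f\rangle\ge-\mathbb E\big[Y_B^TA_{BB'}Y_{B'}\big]-C\varepsilon_{BB'}^2\big(\|D_Bf\|^2+\|D_{B'}f\|^2\big). \tag{7}$$

It suffices to prove this conditionally on the spins outside $B\cup B'$. Let $x,y$ be the centered spin vectors of the two blocks, with marginal laws $\mu_1,\mu_2$. Put $\varepsilon=\varepsilon_{BB'}\le\sqrt{c_0}$ and $U=x^TA_{BB'}y$, so that $|U|\le4\varepsilon$. All implied constants below are universal.

The joint law is proportional to $\omega_1(x)\omega_2(y)e^U$ for some probability measures $\omega_1,\omega_2$, and so $\omega_i=(1+O(\varepsilon))\mu_i$. Each coordinate of $x$ and $y$ therefore has mean $O(\varepsilon)$ under these measures. Integrating $e^U$ against either of them gives $1+O(\varepsilon^2)$. It follows that the joint law is
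$$\mu_1(x)\mu_2(y)\big(1+U+O(\varepsilon^2)\big).$$
For centered functions $\phi(x)$ and $\psi(y)$, we deduce
$$\langle\phi,\psi\rangle=\mathbb E[x\phi]^TA_{BB'}\mathbb E[y\psi]+O(\varepsilon^2)\|\phi\|\|\psi\|=O(\varepsilon)\|\phi\|\|\psi\|. \tag{8}$$
In particular, $\|\mathbb E[\phi\mid y]\|=O(\varepsilon)\|\phi\|$, and likewise for $\psi$.

Write $f=\mathbb Ef+\phi(x)+\psi(y)+\chi$, where $\phi,\psi$ are centered and $\chi$ is orthogonal to every function of $x$ alone or of $y$ alone. Then $D_Bf=\phi-\mathbb E[\phi\mid y]+\chi$. For small $c_0$ this gives $\|\phi\|\le2\|D_Bf\|$, and symmetrically $\|\psi\|\le2\|D_{B'}f\|$. Expanding,
$$\langle D_Bf,D_{B'}f\rangle=\|\chi\|^2-\langle\phi,\psi\rangle+O(\varepsilon^2)\|\phi\|\|\psi\|. \tag{9}$$
By (8), in each coordinate,
$$\mathbb EY_B=\mathbb E[xD_Bf]=\mathbb E[x\phi]+O(\varepsilon^2)\|\phi\|,$$
and similarly for $B'$. Moreover, $Y_B$ is a function of $y$ whose coordinates have norm at most $\|D_Bf\|$, and the symmetric statement holds for $Y_{B'}$. Applying (8) to these coordinates gives
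$$\mathbb E\big[Y_B^TA_{BB'}Y_{B'}\big]=(\mathbb EY_B)^TA_{BB'}\mathbb EY_{B'}+O(\varepsilon^2)\|D_Bf\|\|D_{B'}f\|.$$
Combining the last two displays with (8) and (9) proves (7).

Now let $\mathcal L=\sum_BD_B$ and $\mathcal E=\langle f,\mathcal Lf\rangle=\sum_B\|D_Bf\|^2$. Let $Y$ concatenate the $Y_B$, let $A_0$ be the block-diagonal part of $A$, and put $\eta=(\lambda-\beta)/2$. Since $A\preceq\beta I$ and $\lambda I-A_0\preceq2I$,
$$Y^T(A-A_0)Y\le(1-\eta)\sum_BY_B^T(\lambda I-A_B)Y_B\le(1-\eta)\sum_B\mathrm{Var}(f\mid x_{B^c}).$$
The last step uses (i), together with the fact that $Y_B^T\mathrm{Cov}(x_B\mid x_{B^c})^{-1}Y_B$ is the conditional variance of the best linear predictor of $f$ from $x_B$.

Summing (7) over ordered pairs and using (ii) with $c_0\le1/(8C)$, we get
$$\|\mathcal Lf\|^2\ge\big(\eta-2Cc_0(\lambda-\beta)\big)\mathcal E\ge\frac\eta2\,\mathcal E.$$
The operator $\mathcal L$ is positive semidefinite and its kernel consists of the constants. Hence $\mathrm{Var}f\le2\mathcal E/\eta$. For $f=\xi^Tx$, condition (i) gives $\mathcal E\le\|\xi\|_2^2/(\lambda-\beta)$, and the lemma follows. $\square$

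### Proofs from Section 5

*Proof of Theorem 11.* The tilt in Lemma 8 is a two-spin model with coupling $w/4$ and opposite fields. Let $(u,-u)$ be its means and $C$ its covariance matrix. The vector $(1,-1)$ is an eigenvector of $C$ with eigenvalue $2\,\mathrm{Var}z$, so
$$(1,-1)\,C^{-1}(1,-1)^T=4(1-e^{-w}).$$

Evaluate the Hessian of $\mathcal B$ at $(u\mathbf 1,-u\mathbf 1)$ in the direction $(\mathbf 1,-\mathbf 1)$. Each matched pair has coupling $w/4+O(1/n)$, so together with its two nodes it contributes $4(1-e^{-w})+O(1/n)$. Each of the other $n(n-1)$ edges has coupling $J=-w/(2n)$ and contributes $2J+O(J^2)$. The total is
$$n\big(4(1-e^{-w})-w\big)+O(1),$$
which is negative for large $n$.

Thus $\mathcal B$, which extends continuously to the closed cube, lies strictly above its convex envelope at some interior point. If $g$ is the slope of a supporting hyperplane of the envelope there, then $\mathcal B(u)-g^Tu$ has at least two global minimizers.

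In a two-spin model, the field at $i$ differs from $\operatorname{artanh}u_i$ by at most $|J|$. So $\partial_i\mathcal B-\operatorname{artanh}u_i$ is bounded, and the derivative of $\mathcal B$ along the segment from any boundary point toward the origin starts at $-\infty$. Both minimizers are therefore interior, and both solve $\nabla\mathcal B(u)=g$. $\square$
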